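\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Convergence of Payoff-based Inhomogeneous Partially Irrational
Play: A Short Proof and the Sharp Utility Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Goto, Hatanaka and Fujita that
Payoff-based Inhomogeneous Partially Irrational Play (PIPIP) converges in
probability to the potential function maximizers of a constrained
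potential game. They scale the utilities so that a unilateral move gains
less than $1$. We show that the theorem is false with this constant, and
we give a short proof with the constant $1/2$, which cannot be increased.
Every game in their theorem is covered once its utilities are halved. The
proof compares the two probability flows across a cut, and it needs
neither resistance trees nor an ergodic theorem for inhomogeneous chains.
Finally, for each constant above $1/2$, we exhibit a five-agent game in
which the probability of playing the maximizer tends to zero.
\end{abstract}

\section{Introduction}

In game theoretic cooperative control, the objective of a group is encoded
as the potential function of a game \cite{MS96,MAS09}. A learning
algorithm must then bring the agents to a maximizer of that function. If
the environment is unknown, the algorithm should be payoff-based, that is,
each agent should use only its own past actions and the utilities they
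earned.

Payoff-based algorithms differ in what they guarantee. The dynamics of
\cite{MYAS09} and the synchronous algorithm of Zhu and Mart\'inez
\cite{ZM10} find Nash equilibria, which may be inefficient. Payoff-based
log-linear learning \cite{MS12} selects potential maximizers with high
probability at a small fixed noise level. Goto, Hatanaka and Fujita
\cite{GHF11} obtained PIPIP by adding irrational decisions to the
algorithm of \cite{ZM10}. Their main theorem \cite[Theorem 1]{GHF11}
asserts convergence in probability to the maximizers whenever $\delta<1$,
where $\delta$ is the largest gain from a unilateral move. Hatanaka, Wasa
and Fujita later stated the result for a monitoring game under the
condition $\delta<1/2$ \cite[Assumption 3, Theorem 2]{HWF13}. That paper
is the closest earlier work, and the constant $1/2$ is due to its authors.

Both analyses rest on the theory of resistance trees \cite{Y93}. The one
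in \cite{GHF11} verifies that the process is a regular perturbation,
studies the edges of minimum resistance trees, and reverses paths in those
trees. It then applies a strong ergodicity theorem \cite{IM76}, referring
to \cite{ZM10} for much of the verification.

The first contribution of the present paper is an elementary proof of
convergence for $\delta\le1/2$. We watch the process only when all agents
repeat their actions. In the steady state, the flows across any cut of the
joint action set are equal in the two directions. One estimate for each
direction shows that a joint action $a$ has probability of order
$\eps^{\max\phi-\phi(a)}$, where $\phi$ is the potential and $\eps$ is the
exploration rate. This replaces the whole tree analysis. Apart from the
Markov property, we take for granted only the existence of stationary
distributions for finite chains and Cramer's rule.

The second contribution is a counterexample for every
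$\delta\in(1/2,1)$. Hence \emph{Theorem 1 of \cite{GHF11} is false as
printed}, and what we prove is that theorem with the best possible
constant in its scaling assumption. We know of no earlier counterexample.

Several ingredients have earlier sources. Balance across cuts was used for
simulated annealing by Connors and Kumar \cite{CK89}, and our comparison of
the two flows is in the spirit of Hajek's weak reversibility \cite{H88}.
Watching a chain on a subset is classical; see \cite{BL15} for its use in
stochastic stability. Lemmas \ref{lem:settle} and \ref{lem:Q} are
quantitative forms of \cite[Lemmas 2 and 3]{GHF11}. Lemma \ref{lem:track}
follows the scheme of \cite{AF87,ZM10}, which combines a contraction with
eventual monotonicity of the stationary distributions. Everything we need
from these ideas is proved below.

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:main} states
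the algorithm and the results. Section \ref{sec:proof} contains the
convergence proof and Section \ref{sec:ex} the counterexample. Section
\ref{sec:con} closes the paper.

\section{Preliminary}
\label{sec:pre}

\subsection{Constrained Potential Games}

A constrained game $\Gamma$ has agents $\V=\{1,\dots,n\}$, finite action
sets $\A_i$, and utilities $U_i:\A\to\mathbb{R}$, where
$\A=\A_1\times\dots\times\A_n$. After playing $a_i$, agent $i$ must choose
from a set $\R_i(a_i)\subseteq\A_i$. As is implicit in \cite{GHF11}, it may
always keep its action, so $a_i\in\R_i(a_i)$. We write $a_{-i}$ for the
actions of the agents other than $i$.

\begin{assumption}
\label{ass:1}
For every agent $i$:
\begin{itemize}
\item $b_i\in\R_i(a_i)$ if and only if $a_i\in\R_i(b_i)$;
\item the graph on $\A_i$ defined by this relation is connected;
\item $|\R_i(a_i)|\ge3$ for all $a_i\in\A_i$.
\end{itemize}
\end{assumption}

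This is Assumption 1 of \cite{GHF11}. Let $d_i$ be the distance in the
graph on $\A_i$, and let $D$ be the largest diameter of these graphs. Put
$d(a,b)=\sum_i d_i(a_i,b_i)$, and call $a,b\in\A$ \emph{neighbors} if
$d(a,b)=1$. The neighbor graph on $\A$ is connected, and $d$ is its
distance.

\begin{definition}
$\Gamma$ is a \emph{constrained potential game} with potential
$\phi:\A\to\mathbb{R}$ if
\begin{equation}
U_i(b)-U_i(a)=\phi(b)-\phi(a)
\label{eq:pot}
\end{equation}
whenever $a$ and $b$ are neighbors that differ in coordinate $i$.
\end{definition}

Let $\phi^*=\max\phi$, let $\zeta(\Gamma)$ be the set of maximizers of
$\phi$, and let
\[
\delta=\max\{|\phi(a)-\phi(b)|:\ d(a,b)=1\}.
\]
By (\ref{eq:pot}), Assumption 2 of \cite{GHF11} reads $\delta<1$.

\subsection{Stochastic Matrices}

Distributions are row vectors, and $\|\cdot\|$ is the $\ell^1$ norm. If
some column of a stochastic matrix $M$ has all its entries at least
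$\alpha\ge0$, then
\begin{equation}
\|xM\|\le(1-\alpha)\|x\|\quad\text{whenever }\textstyle\sum_z x_z=0.
\label{eq:doeblin}
\end{equation}
Indeed, subtracting $\alpha$ from that column does not change $xM$, and it
leaves a nonnegative matrix with row sums $1-\alpha$. This is Doeblin's
classical argument.

We write $f\lesssim g$ if $f\le Kg$ for all $\eps\in(0,1/2]$, with $K$
depending only on $\Gamma$ and on the parameter $\kappa$ below. We write
$f\asymp g$ if $f\lesssim g$ and $g\lesssim f$.

\section{Learning Algorithm and Main Result}
\label{sec:main}

We recall PIPIP from \cite{GHF11}. Fix $\kappa\in(0,1/2]$. In round
$t\ge2$ the exploration rate is
\begin{equation}
\eps=\eps(t)=t^{-\frac{1}{n(D+1)}}.
\label{eq:rate}
\end{equation}
Agent $i$ remembers $a_i(t-2)$ and $a_i(t-1)$, and it computes its loss
$\Delta_i=U_i(a(t-2))-U_i(a(t-1))$. The agents then choose their actions
$a_i(t)$ independently. If $\Delta_i\le0$, agent $i$
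\begin{itemize}
\item \emph{explores} with probability $\eps$, choosing uniformly from
$\R_i(a_i(t-1))\setminus\{a_i(t-1)\}$;
\item keeps $a_i(t-1)$ with probability $1-\eps$ (the \emph{rational}
decision).
\end{itemize}
If $\Delta_i>0$, it
\begin{itemize}
\item \emph{explores} with probability $\eps$, choosing uniformly from
$\R_i(a_i(t-1))\setminus\{a_i(t-1),a_i(t-2)\}$;
\item keeps $a_i(t-1)$ with probability $(1-\eps)\kappa\eps^{\Delta_i}$
(the \emph{irrational} decision);
\item returns to $a_i(t-2)$ with probability
$(1-\eps)(1-\kappa\eps^{\Delta_i})$ (the \emph{rational} decision).
\end{itemize}
The homogeneous version, with a constant rate $\eps\in(0,1/2]$, is called
PHPIP.

These rules depend only on the last two joint actions, and returning is
feasible by Assumption \ref{ass:1}. Thus $z(t)=(a(t-1),a(t))$ is a Markov
chain on
\[
\BB=\{(a,b)\in\A\times\A:\ b_i\in\R_i(a_i)\text{ for all }i\in\V\}.
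\]
Its transition matrix at rate $\eps$ is denoted by $P^\eps$, and its
initial distribution is arbitrary. For $S\subseteq\A$, let
$\diag(S)=\{(a,a):a\in S\}$. We call $\diag(\A)$ the \emph{diagonal}.

\begin{theorem}
\label{thm:1}
Let $\Gamma$ be a constrained potential game satisfying Assumption
\ref{ass:1} and $\delta\le1/2$. Under PIPIP,
\[
\lim_{t\to\infty}\Prob[z(t)\in\diag(\zeta(\Gamma))]=1.
\]
\end{theorem}

The algorithm, the schedule and the conclusion are those of
\cite[Theorem 1]{GHF11}. If only $\delta<1$ is known, the theorem applies
after the utilities are halved, which does not change $\zeta(\Gamma)$. The
lower bound $\kappa>1/(\max_{i,a_i}|\R_i(a_i)|-1)$ imposed in \cite{GHF11}
is not needed.

The same proof gives a quantitative form of \cite[Theorem 2]{GHF11}, with
the same correction.

\begin{theorem}
\label{thm:2}
Let $\Gamma$ be as in Theorem \ref{thm:1}. Under PHPIP, the distribution of
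$z(t)$ converges to a distribution $\mu^\eps$ with
\[
\mu^\eps(\BB\setminus\diag(\A))\lesssim\eps,\qquad
\mu^\eps(a,a)\asymp\eps^{\phi^*-\phi(a)}\quad(a\in\A).
\]
In particular, $\mu^\eps(\diag(\zeta(\Gamma)))\to1$ as $\eps\to0$.
\end{theorem}

The constant $1/2$ is sharp in both theorems.

\begin{theorem}
\label{thm:3}
For each $\eta\in(0,1/2)$ there is a potential game satisfying Assumption
\ref{ass:1}, with $\delta=1/2+\eta$, such that for every
$\kappa\in(0,1/2]$ the limit
$\lim_{t\to\infty}\Prob[a(t)\in\zeta(\Gamma)]$ equals $0$ under PIPIP and
is $\lesssim\eps^\eta$ under PHPIP.
\end{theorem}

\section{Proof of Main Result}
\label{sec:proof}

Throughout this section, $\Gamma$ is a constrained potential game
satisfying Assumption \ref{ass:1} and $\delta\le1$. Only Proposition
\ref{prop:gibbs} needs $\delta\le1/2$, so the lemmas will also serve for
the counterexample.

We begin with a constant rate $\eps\in(0,1/2]$ and count rounds from an
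initial state $z(0)=z$, shown as a subscript. Let
$\tau=\min\{s\ge1:z(s)\in\diag(\A)\}$. Note that an agent whose two
remembered actions coincide keeps that action unless it explores, whatever
the sign of $\Delta_i$.

\begin{lemma}
\label{lem:settle}
From any state, $2n$ rounds of rational decisions end on the diagonal.
Consequently $\E_z\tau\le T:=2n\cdot4^{2n^2}$ for all $z\in\BB$.
\end{lemma}

\begin{IEEEproof}
Under rational decisions, the set of agents whose two remembered actions
differ cannot grow. Suppose it is nonempty and stays the same for two
rounds. Then all its members return twice, so the states are
$(a,b)\to(b,a)\to(a,b)$. Each member $i$ then has $U_i(b)<U_i(a)<U_i(b)$,
which is absurd. So the set is empty after $2n$ rounds.

A rational decision has probability at least $1/4$. Hence each block of
$2n$ rounds ends on the diagonal with conditional probability at least
$4^{-2n^2}$.
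\end{IEEEproof}

The successive visits to the diagonal have the stochastic transition matrix
\[
Q(a,b)=\Prob_{(a,a)}[z(\tau)=(b,b)],\qquad a,b\in\A.
\]

\begin{lemma}
\label{lem:Q}
For all $a,b\in\A$, we have $Q(a,b)\lesssim\eps^{d(a,b)}$. If $a$ and $b$
are neighbors, then
\begin{equation}
Q(a,b)\asymp\eps^{1+\phi(a)-\min\{\phi(a),\phi(b)\}}.
\label{eq:nbr}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $N$ be the total number of explorations in rounds $1,\dots,\tau$. Put
$r_k=\max_z\Prob_z[N\ge k]$, so that $r_k=1$ for $k\le0$. For $k\ge1$,
split according to the first round $s$ with an exploration and the number
$j$ of agents exploring in it. The event $\{\tau\ge s\}$ is decided before
round $s$, so the Markov property gives
\[
r_k\le\max_z\sum_{s\ge1}\Prob_z[\tau\ge s]
\sum_{j=1}^n\binom nj\eps^jr_{k-j}
\le T\sum_{j=1}^n\binom nj\eps^jr_{k-j}.
\]
By induction, $r_k\lesssim\eps^k$ for each fixed $k$.

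Start from $(a,a)$. An agent that does not explore plays an action it has
played before. So the greatest distance from $a_i$ reached by agent $i$
grows only when $i$ explores, and then by at most one. Thus
$z(\tau)=(b,b)$ forces $N\ge d(a,b)$, which proves the first claim.

Now let $a$ and $b$ be neighbors differing in coordinate $i$. Suppose that
$z(\tau)=(b,b)$ and $N=1$. Then $i$ explores to $b_i$ in the first round,
and no other agent ever moves. If $i$ returned in the second round, we
would have $U_i(b)<U_i(a)$, so $i$ would keep $a_i$ in the third round and
$z(\tau)$ would be $(a,a)$. Hence the path is $(a,a)\to(a,b)\to(b,b)$. By
(\ref{eq:pot}), its probability is $\asymp\eps$ if $\phi(b)\ge\phi(a)$, and
$\asymp\eps^{1+\phi(a)-\phi(b)}$ otherwise. The event $N\ge2$ adds at most
$r_2\lesssim\eps^2$, which does not change the order because $\delta\le1$.
\end{IEEEproof}

Let $\mu$ be any stationary distribution of $P^\eps$, and abbreviate
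$\mu(a,a)$ to $\mu(a)$. For $S,S'\subseteq\A$, define the \emph{flow}
\[
F(S,S')=\sum_{a\in S}\sum_{b\in S'}\mu(a)Q(a,b).
\]

\begin{lemma}
\label{lem:bal}
We have $\mu(\BB\setminus\diag(\A))\le nT\eps\,\mu(\diag(\A))$. Moreover,
for every $S\subseteq\A$, with $S^c=\A\setminus S$,
\begin{equation}
F(S,S^c)=F(S^c,S).
\label{eq:bal}
\end{equation}
\end{lemma}

\begin{IEEEproof}
For any function $f$ on $\BB$, the function $P^\eps f-f$ has mean zero
under $\mu$.

First take $f=0$ on the diagonal and $f(z)=\E_z\tau$ off it. Off the
diagonal, $P^\eps f-f=-1$. On it, $P^\eps f-f\le n\eps T$, since leaving
requires an exploration. This gives the first claim.

Next take $f$ to be the indicator of $\diag(S)$ on the diagonal, and
$f(z)=\Prob_z[z(\tau)\in\diag(S)]$ off it. Then $P^\eps f=f$ off the
diagonal, and $P^\eps f(a,a)=\sum_{b\in S}Q(a,b)$. Hence
$F(\A,S)=\sum_{a\in S}\mu(a)=F(S,\A)$. Subtracting $F(S,S)$ gives
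(\ref{eq:bal}).
\end{IEEEproof}

The next proposition is the step that replaces the resistance trees.

\begin{proposition}
\label{prop:gibbs}
If $\delta\le1/2$, then $\mu(a)\asymp\eps^{\phi^*-\phi(a)}$ for all
$a\in\A$.
\end{proposition}

\begin{IEEEproof}
Put $m(a)=\mu(a)\eps^{\phi(a)}$. For a nonempty proper subset $S$ of $\A$,
let
\[
h=\max\big\{\min\{\phi(a),\phi(b)\}:\ a\in S,\ b\in S^c,\ d(a,b)=1\big\}
\]
be the height of the highest pass between $S$ and $S^c$. Applying
(\ref{eq:nbr}) to a pair attaining $h$ gives
\begin{equation}
F(S,S^c)\gtrsim\eps^{1-h}\min_S m.
\label{eq:out}
\end{equation}

We claim that $Q(b,a)\lesssim\eps^{1+\phi(b)-h}$ for all $b\in S^c$ and
$a\in S$. For neighbors, this follows from (\ref{eq:nbr}). Otherwise, let
$k=d(b,a)\ge2$. A shortest path from $b$ to $a$ crosses the cut, so it
contains a point with potential at most $h$. Therefore
\[
1+\phi(b)-h\le1+k\delta\le1+k/2\le k,
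\]
and the claim follows from $Q(b,a)\lesssim\eps^k$. Multiplying by $\mu(b)$
and summing, we get
\begin{equation}
F(S^c,S)\lesssim\eps^{1-h}\max_{S^c}m.
\label{eq:in}
\end{equation}

By (\ref{eq:bal})--(\ref{eq:in}), $\min_Sm\le K\max_{S^c}m$. Since there
are finitely many sets $S$, one constant $K$ serves for all $S$ and $\eps$.
For a given $\eps$, order the joint actions so that their values satisfy
$m_1\ge\dots\ge m_{|\A|}$. Taking $S$ to be the first $j$ of them gives
$m_j\le Km_{j+1}$. So all values of $m$ agree up to the factor
$K^{|\A|-1}$. For $a^*\in\zeta(\Gamma)$, this says that
$\mu(a)\asymp\eps^{\phi^*-\phi(a)}\mu(a^*)$. Summing over $a$ and using
Lemma \ref{lem:bal} gives $\mu(a^*)\asymp\mu(\diag(\A))\asymp1$.
\end{IEEEproof}

It remains to let the exploration rate decrease.

\begin{lemma}
\label{lem:track}
For $\eps\in(0,1/2]$, the matrix $P^\eps$ has a unique stationary
distribution $\mu^\eps$, and the distribution of $z(t)$ under PHPIP
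converges to it. The limit $\mu^0=\lim_{\eps\to0}\mu^\eps$ exists, and the
distribution of $z(t)$ under PIPIP converges to $\mu^0$.
\end{lemma}

\begin{IEEEproof}
\emph{Contraction.} Fix $o\in\A$, and consider $L=2n+n(D+1)$ consecutive
rounds whose rates lie in $[\eps,1/2]$. From any state, $2n$ rational rounds
lead to some $(a,a)$. Then let the agents take turns of $D+1$ rounds each.
In its turn, agent $i$ explores along a shortest path from $a_i$ to $o_i$
and then stays there, while the others keep their actions. These
explorations are allowed because a shortest path repeats no action.

Each exploration has probability at least $\eps/|\A_i|$. The first stay
after the explorations has probability at least $\kappa\eps/2$, because the
preceding move was unilateral and so $\Delta_i\le\delta\le1$. There are at
most $n(D+1)$ decisions of these two kinds, and all other decisions are
rational. Hence the $L$ rounds end at $(o,o)$ with probability at least
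\begin{equation}
\alpha=c\,\eps^{n(D+1)},
\label{eq:alpha}
\end{equation}
where $c\in(0,1)$ depends only on $\Gamma$ and $\kappa$. So the product of
the $L$ transition matrices satisfies (\ref{eq:doeblin}) with this
$\alpha$. For a constant rate, this proves the first sentence of the lemma.

\emph{Monotonicity.} Let $J$ be the all-ones matrix, so that
$\mu^\eps(I-P^\eps+J)=(1,\dots,1)$. The matrix $I-P^\eps+J$ is invertible:
if $x(I-P^\eps+J)=0$, then summing the coordinates gives $\sum_zx_z=0$, so
$x=xP^\eps$, and $x=0$ by the contraction. The entries of $P^\eps$ are
finite linear combinations of real powers of $\eps$. By Cramer's rule, each
coordinate of $\mu^\eps$ is a quotient of two such combinations, and so is
its derivative in $\eps$. A nonzero combination has the sign of its lowest
order term near $0$. Thus each coordinate of $\mu^\eps$ is monotone near
$0$, and it is also bounded. It follows that $\mu^0$ exists, and that the
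vectors $\mu_t=\mu^{\eps(t)}$, defined for large $t$, satisfy
$\sum_t\|\mu_{t-1}-\mu_t\|<\infty$.

\emph{Convergence.} Let $p_t$ be the distribution of $z(t)$ under PIPIP.
Then
\[
p_t-\mu_t=(p_{t-1}-\mu_{t-1})P^{\eps(t)}+(\mu_{t-1}-\mu_t)P^{\eps(t)}.
\]
Iterate this from a time $t_0$ with $\eps(t_0)\le1/2$. By (\ref{eq:rate})
and (\ref{eq:alpha}), a block of $L$ rounds ending at time $s$ contracts by
the factor $1-c/s$. No round increases the norm, so
\[
\|p_t-\mu_t\|\le
2\prod_{k=1}^{\lfloor(t-t_0)/L\rfloor}\Big(1-\frac{c}{t_0+kL}\Big)
+\sum_{s>t_0}\|\mu_{s-1}-\mu_s\|.
\]
The product tends to $0$ as $t\to\infty$, since the harmonic series
diverges. The sum tends to $0$ as $t_0\to\infty$. Hence $p_t\to\mu^0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
Theorem \ref{thm:2} follows from Lemma \ref{lem:bal}, Proposition
\ref{prop:gibbs} and the first part of Lemma \ref{lem:track}. It gives
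$\mu^0(\diag(\zeta(\Gamma)))=1$, so Theorem \ref{thm:1} follows from the
second part of Lemma \ref{lem:track}.
\end{IEEEproof}

\section{Counterexample under the Original Scaling}
\label{sec:ex}

This section proves Theorem \ref{thm:3}. In the game below, two agents that
explore together can lower the potential by $2\delta>1$ without anyone
losing utility.

\subsection{Construction of the Game}

Fix $\eta\in(0,1/2)$. Take $n=5$ and $\R_i(a_i)=\A_i=\{0,1,2,3\}$.
Assumption \ref{ass:1} holds, and the range of $\kappa$ allowed in
\cite{GHF11} is the nonempty interval $(1/3,1/2]$. Let the \emph{level}
$|a|$ be the number of nonzero coordinates of $a$. Define $\phi$ by
\[
\begin{array}{c|cccccc}
|a|&0&1&2&3&4&5\\ \hline
\phi(a)&1+2\eta&\frac12+\eta&0&\frac12&1&1+\eta
\end{array}
\]
and let
\[
U_i(a)=\begin{cases}
\phi(a),&a_{-i}=(0,0,0,0),\\
\phi(a)+1+2\eta,&\text{otherwise}.
\end{cases}
\]
Since $U_i-\phi$ does not depend on $a_i$, this is a potential game with
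potential $\phi$. It has $\delta=1/2+\eta<1$, and its only maximizer is
$\mathbf{0}=(0,\dots,0)$.

Assumption 2 of \cite{GHF11} holds even if it is read as bounding the
utility change of every agent, including those that do not move. Indeed, if
a unilateral move makes $a_{-i}$ nonzero where it was zero, then the level
goes from $0$ to $1$ or from $1$ to $2$, and $U_i$ changes by
$2\delta-\delta=\delta$. The reverse move changes $U_i$ by $-\delta$. Any
other unilateral move changes $U_i$ exactly as it changes $\phi$.

\subsection{Limiting Behavior}

\begin{IEEEproof}[Proof of Theorem \ref{thm:3}]
Lemmas \ref{lem:settle}--\ref{lem:track} apply, since $\delta\le1$. Let
$q_k=\sum_{|a|=k}\mu^\eps(a,a)$.

For $k=2,3,4$, each $a$ of level $k$ has a neighbor $b$ of level $k+1$.
This neighbor has higher potential, so $Q(a,b)\gtrsim\eps$. Also, for
$b=(1,1,0,0,0)$, we have $U_i(b)=U_i(\mathbf{0})=1+2\eta$ for all $i$. If
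agents $1$ and $2$ explore together from $\mathbf{0}$ to $b$, it is
therefore rational for everyone to stay. Thus
$Q(\mathbf{0},b)\gtrsim\eps^2$.

Apply (\ref{eq:bal}) to the four sets below. The inflow is bounded from
below by the transitions just described. The outflow is bounded from above
by Lemma \ref{lem:Q}, where $d(a,b)$ is at least the difference of the
levels. We obtain
\[
\begin{array}{lrcl}
S=\{|a|=5\}:\quad&\eps q_4&\lesssim&\eps^{1+\eta}q_5,\\
S=\{|a|\ge4\}:&\eps q_3&\lesssim&\eps^{3/2}q_4+\eps^2q_5,\\
S=\{|a|\ge3\}:&\eps q_2&\lesssim&\eps^{3/2}q_3+\eps^2q_4+\eps^3q_5,\\
S=\{|a|=2\}:&\eps^2q_0&\lesssim&\eps q_2.
\end{array}
\]
Since $q_5\le1$ and $\eta<1/2$, these give in turn
\[
q_4\lesssim\eps^\eta,\qquad q_3\lesssim\eps^{1/2+\eta},\qquad
q_2\lesssim\eps^{1+\eta},\qquad q_0\lesssim\eps^\eta.
\]
By Lemma \ref{lem:bal}, the states off the diagonal have total mass
$\lesssim\eps$. So the states whose current joint action is $\mathbf{0}$
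have mass $\lesssim\eps^\eta$ under $\mu^\eps$, and mass zero under
$\mu^0$. Lemma \ref{lem:track} now gives both assertions.
\end{IEEEproof}

The step of \cite{GHF11} that fails here is its Lemma 5, which says that
minimum resistance trees contain only unilateral edges. It is argued from
Kruskal's algorithm and the fact that unilateral edges are cheaper than all
others. Resistance trees are directed, however, and the greedy argument
does not apply to them. In the game above, one simultaneous exploration
bypasses two costly unilateral descents.

\section{Conclusion}
\label{sec:con}

PIPIP converges in probability to the potential function maximizers when
unilateral moves change the potential by at most $1/2$. The selection of
the maximizers follows from the balance of flows across cuts, together with
the inequality $1+k\delta\le k$ for $k\ge2$. For $\delta>1/2$, this
inequality fails at $k=2$, and convergence to the maximizers can fail with
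it. Utilities should therefore be scaled to $1/2$, as in \cite{HWF13}, and
no larger constant is valid for all potential games.

\end{document}
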